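# The Bias of One-Gradient Kinetic Langevin Integrators: A Sharp Formula from Underdamped to Overdamped

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many discretizations of the kinetic Langevin dynamics update the state linearly, using Gaussian noise and one gradient evaluated at the current position. The exponential integrator, OBABO and BAOAB are examples. We determine the worst-case Wasserstein-2 bias of the stationary position law for this class, over potentials with $\alpha I_d\preceq\nabla^2U\preceq\beta I_d$ and no further smoothness. At any fixed condition number $\beta/\alpha\ge2$, the bias is of order $\sqrt d\,(|T-1|+|a|+\tau\ell)$, where $T,a,\tau,\ell$ are explicit functions of the coefficients. We require bounded normalized coefficients and a stability condition. For the schemes above, this means friction $\gamma\gtrsim\sqrt\beta$ and a small effective step, with no restriction on the product of $\gamma$ and the step size $h$. The formula gives $\sqrt d\,h/\gamma$ for the exponential integrator, $\sqrt d\,h^2$ for OBABO, and $\sqrt d\,(h^2/\gamma+h^3)$ for BAOAB. It shows that BAOAB is optimal in the class, up to constants, at each effective step and damping. It also gives a test for a non-degenerate overdamped limit.

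## 1 Introduction

Let $\pi\propto e^{-U}$ be a distribution on $\mathbb R^d$. It is the position marginal of the stationary law of the kinetic Langevin dynamics

$$
dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t. \tag{1}
$$

We take unit mass, since other masses reduce to this case by rescaling time. A discretization of (1) with step size $h$ has its own stationary position law $\hat\pi$. The asymptotic bias $W_2(\hat\pi,\pi)$ limits the step size and therefore sets the cost of sampling. We study it for $\alpha$-strongly convex, $\beta$-smooth potentials, and write $\kappa=\beta/\alpha$.

Under these assumptions alone, the classical coupling analyses bound the bias by $O(h\sqrt d)$ [CCBJ18, DR20, Mon21, SZ21, LPW24]. Kim, Gruffaz, Park and Durmus [KGPD25] followed one scheme, the exponential integrator, from the underdamped regime $\gamma h\ll1$ to the overdamped regime $\gamma h\gg1$. Their upper bound changes from order $h$ to order $(h/\gamma)^{1/2}$ near $\gamma h=1.69$. They left three questions open.

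1. Is there a general test for whether a scheme has a non-degenerate overdamped limit?
2. Where does the implicit time acceleration of splitting schemes come from?
3. How does the bias of other schemes depend on $\gamma$, and do they share the same transition?

For smooth potentials, weak error expansions describe the bias of splitting schemes, including its high-friction limit [LM13, LMS16]. These expansions use higher derivatives of $U$ and do not track the dimension. Schemes have also been classified by their behavior on linear problems [GJ20], and general classes have been studied for ergodicity [DEMS21] and for error upper bounds [SZ21].

Sharp bias bounds under the Hessian bounds alone are recent and concern individual schemes. Pedrotti and Whalley [PeW26] proved that overdamped Langevin Monte Carlo (LMC) has first-order bias. Chen, Chewi, Lu and Zhang [CCLZ26a] obtained order $3/2$ for the overdamped Heun method and order $2$ for the exponential midpoint method at $\gamma=2\sqrt\beta$. Both of those methods use two gradients per step.

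We prove a two-sided formula for a class of schemes, uniformly between the two regimes. The class consists of the updates that have the form of the exponential integrator with general scalar coefficients. All results assume bounded normalized coefficients and a stability condition (Assumption 2).

- **Section 3.1.** Each scheme has an effective step $\tau$, and its worst-case convergence rate per step is of order $\alpha\tau$. This identifies the time acceleration of splitting schemes.
- **Section 3.2.** At fixed $\kappa\ge2$, the worst-case bias is of order $\sqrt d\,(|T-1|+|a|+\tau\ell)$. Two Gaussian targets detect the first two terms. The third is present for every scheme, including those that are exact on Gaussians. The formula answers the first and third questions for this class.
- **Section 3.3.** For $\gamma\gtrsim\sqrt\beta$, BAOAB reaches $\sqrt\alpha\,W_2\le\varepsilon$ in
$$\widetilde O\big(\min\{(\gamma/\sqrt\beta)^{1/2}\kappa^{5/4}d^{1/4}\varepsilon^{-1/2},\ \kappa^{4/3}d^{1/3}\varepsilon^{-2/3}\}\big)$$
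steps. Thus one standard one-gradient scheme attains both rates of [CCLZ26a] and interpolates between them.

More elaborate samplers have better dimension dependence [CCLZ26b, Ope26]. Our aim is to determine the accuracy of the simple integrators. Section 4 discusses the method and its limits, and Section 5 contains the proofs.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable or of a function under the reference measure. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the number $K$ in Assumption 2.

### 2.1 One-Gradient Integrators

We consider the chains

$$
\begin{aligned}
X_{n+1}&=X_n+AV_n-B_X\nabla U(X_n)+\xi^X_{n+1},\\
V_{n+1}&=\delta V_n-B_V\nabla U(X_n)+\xi^V_{n+1}.
\end{aligned}\tag{2}
$$

Here $A,B_X,B_V$ are scalars and $\delta\in[0,1)$. The pairs $(\xi_n^X,\xi_n^V)$ are i.i.d. centered Gaussians with covariance $\Sigma\otimes I_d$, where $\Sigma$ may be singular. Variances of noise variables are per coordinate.

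Splitting schemes compose a kick B, a drift A, a velocity refreshment O, and the exact force-free flow U. A letter that appears twice is run for time $h/2$. The schemes BAOAB, OBABO and BUB have the form (2) if $V_n$ denotes the velocity on arrival at $X_n$.

### 2.2 Assumptions on the Potential

**Assumption 1.** $U\in C^2(\mathbb R^d)$ and $\alpha I_d\preceq\nabla^2U\preceq\beta I_d$, with $0<\alpha\le\beta$.

We denote this class by $\mathcal U(\alpha,\beta)$.

### 2.3 Parametrization

Put $\rho=1-\delta$, $Y=X+AV/\rho$ and $\xi^Y=\xi^X+A\xi^V/\rho$. Define

$$
\tau=B_X+\frac{AB_V}{\rho},\qquad \theta=\frac{B_X}{\rho\tau},\qquad T=\frac{\operatorname{Var}\xi^Y}{2\tau},\qquad (1-2\varphi)^2=\frac{\operatorname{Var}(2\xi^X-\rho\xi^Y)}{\rho^2\operatorname{Var}\xi^Y},
$$

choosing the root $\varphi\le1/2$. For $Z=(X,Y)$, the update (2) becomes

$$
Z_{n+1}=FZ_n-\tau e_\theta\nabla U(X_n)+(\xi^X_{n+1},\xi^Y_{n+1}), \tag{3}
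$$

where $F(x,y)=(\delta x+\rho y,\,y)$ and $e_su=(\rho su,\,u)$ for $u\in\mathbb R^d$. We write $\mathcal K$ for its kernel.

Thus $Y$ takes an LMC-like step of size $\tau$ at *temperature* $T$, and $X$ relaxes towards $Y$. The numbers $\theta$ and $\varphi$ describe when the force and the noise reach the position. We also define the *step length* $\ell$ and the *offset* $a$ by

$$
\ell^2=\frac{2\tau\rho}{1+\delta},\qquad a=(1-\theta)\tau+\Big(\varphi-\frac12\Big)^2\ell^2. \tag{4}
$$

**Assumption 2.** For some $K\ge2$, we have $\tau>0$, $|\theta|\le K$, $|\varphi|\le K$ and $1/K\le T\le K$. Moreover, $\beta\tau\le c_0\rho$, where $c_0=c_0(K)>0$ is a sufficiently small constant.

The table lists six examples, with $\zeta=\gamma h$ and $\mathsf c=\coth(\zeta/2)$. We have $\delta=e^{-\zeta}$, except for Euler–Maruyama, where $\delta=1-\zeta$ and we require $\zeta\le1$.

| Scheme | $\tau$ | $\theta$ | $(1-2\varphi)^2$ | $T$ | $a$ |
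|---|---|---|---|---|---|
| Exponential integrator | $h/\gamma$ | $1/\rho-1/\zeta$ | $\mathsf c(\mathsf c-2/\zeta)$ | $1$ | $h/(2\gamma)$ |
| Euler–Maruyama | $h/\gamma$ | $0$ | $1$ | $1$ | $h/\gamma+h^2/(4-2\zeta)$ |
| BAO | $h^2/\rho$ | $1$ | $1$ | $(1+\delta)/2$ | $h^2/(2+2\delta)$ |
| BUB | $h/\gamma$ | $1$ | $\mathsf c(\mathsf c-2/\zeta)$ | $1$ | $h(\mathsf c-2/\zeta)/(2\gamma)$ |
| OBABO | $h^2\mathsf c/2$ | $1$ | $1$ | $1$ | $h^2/4$ |
| BAOAB | $h^2\mathsf c/2$ | $1$ | $0$ | $1$ | $0$ |

In each row $K=2$ suffices, and $\tau/\rho\asymp\gamma^{-2}+\tau$. Assumption 2 therefore holds whenever $\gamma\ge C\sqrt\beta$ and $\beta\tau\le c$. For the exponential integrator, this is the condition of [KGPD25] up to constants. For OBABO and BAOAB, $\ell=h$.

### 2.4 Weighted Norm and Wasserstein Distance

For $z=(z^x,z^y)\in\mathbb R^{2d}$, set $z^w=z^y-z^x$ and

$$
|z|_*^2=|z^y|^2+\frac{8\beta\tau}{\rho}|z^w|^2 .
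$$

We write $W_*$ for the associated Wasserstein-2 distance. The bias is always measured in the ordinary distance $W_2$ between position laws.

## 3 Main Results

### 3.1 Convergence to Stationarity

**Theorem 1.** Under Assumptions 1 and 2, for all laws $\mu,\nu$ with finite second moments,

$$
W_*(\mu\mathcal K^n,\nu\mathcal K^n)^2\le(1-\alpha\tau/2)^n\,W_*(\mu,\nu)^2 .
$$

Hence $\mathcal K$ has a unique stationary law with finite second moment. For $U=\alpha|x|^2/2$, the linear part of the update has an eigenvalue in $(1-2\alpha\tau,1)$.

*Proof.* See Section 5.1.

The worst-case relaxation time is therefore of order $1/(\alpha\tau)$ steps. For OBABO and BAOAB, $\tau$ exceeds the physical value $h/\gamma$ by the factor $(\zeta/2)\coth(\zeta/2)$. This factor is their implicit time acceleration.

### 3.2 Asymptotic Bias

**Theorem 2.** Under Assumptions 1 and 2,

$$
\sqrt\alpha\,W_2(\hat\pi,\pi)\le C\sqrt d\,\Big(|T-1|+\beta|a|+\sqrt\kappa\,\beta^{3/2}\tau\ell\Big).
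$$

*Proof.* See Section 5.2.

All three terms are necessary for each individual scheme.

**Theorem 3.** If Assumption 2 holds and $\beta\ge2\alpha$, then

$$
\sup_{U\in\mathcal U(\alpha,\beta)}\sqrt\alpha\,W_2(\hat\pi,\pi)\ge c\sqrt d\,\Big(|T-1|+\alpha|a|+\alpha^{3/2}\tau\ell\Big).
$$

*Proof.* See Section 5.3.

For the rest of this subsection, take $\beta=1$, fix $\kappa\ge2$, and allow constants to depend on $\kappa$. Let $\mathcal B$ be the supremum of $W_2(\hat\pi,\pi)$ over $\mathcal U(\alpha,1)$. Let $\mathcal B_{\rm G}$ be the larger of the biases on $N(0,I_d/\alpha)$ and $N(0,I_d/(2\alpha))$.

**Corollary 4.** Under Assumption 2,

$$
\mathcal B\asymp\sqrt d\,\big(|T-1|+|a|+\tau\ell\big)\asymp\mathcal B_{\rm G}+\sqrt d\,\tau\ell .
$$

Among these schemes with given $\tau$ and $\delta$, BAOAB (or its limit, if $\delta=0$) minimizes $\mathcal B$ up to a constant.

*Proof.* Combine Theorems 2 and 3 with the Gaussian bound (17). BAOAB realizes each pair $(\tau,\delta)$ with $T=1$ and $a=0$. ∎

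Substituting the parameters of Section 2.3 gives the following orders.

| Scheme | $\mathcal B/\sqrt d$ |
|---|---|
| Exponential integrator | $h/\gamma$ |
| Euler–Maruyama ($\gamma h\le1$) | $h/\gamma$ |
| BAO | $\min\{\gamma h,1\}$ |
| BUB | $\min\{h^2,h/\gamma\}$ |
| OBABO | $h^2$ |
| BAOAB | $h^2/\gamma+h^3$ |

There is no transition common to all schemes. BAO, BUB and BAOAB change order at $\gamma h\asymp1$, each in a different way. OBABO and the exponential integrator do not change order. In particular, the transition in the upper bound of [KGPD25] does not occur in the order of the position bias.

**Corollary 5 (Overdamped limit).** Consider a sequence of schemes satisfying Assumption 2 with a common $K$, such that $\delta\to0$ and $(\tau,T,a)\to(\tau_\infty,T_\infty,a_\infty)$. The worst-case convergence rate stays bounded away from zero if and only if $\tau_\infty>0$. Both $\liminf\mathcal B$ and $\limsup\mathcal B$ are of order

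$$
\sqrt d\,\big(|T_\infty-1|+|a_\infty|+\tau_\infty^{3/2}\big).
$$

*Proof.* Apply Theorem 1 and Corollary 4, noting that $\ell^2\to2\tau_\infty$. ∎

Since $|a|\lesssim\tau$, the test needs only two numbers. The limit keeps moving exactly when $\tau_\infty>0$. Its bias then vanishes as $\tau_\infty\to0$ exactly when $T_\infty\to1$. The exponential integrator passes with $h\propto\gamma$, and OBABO and BAOAB pass at fixed $h$. BAO fails because $T_\infty=1/2$.

### 3.3 Sampling Complexity

**Corollary 6.** Suppose Assumption 1 holds, $0<\varepsilon\le1$, and $\bar\gamma=\gamma/\sqrt\beta\ge C$. Start (2) at the minimizer of $U$ with $V_0=0$, and put

$$
n_0=\min\big\{\bar\gamma^{1/2}\kappa^{5/4}d^{1/4}\varepsilon^{-1/2},\ \kappa^{4/3}d^{1/3}\varepsilon^{-2/3}\big\}.
$$

With a suitable $h$, the bound $\sqrt\alpha\,W_2(\operatorname{Law}X_n,\pi)\le\varepsilon$ holds after $C\log(2\kappa d/\varepsilon)$ times the following number of steps:

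1. $n_0$ for BAOAB;
2. $n_0+\kappa\min\{\bar\gamma d^{1/4}\varepsilon^{-1/2},\,d^{1/2}\varepsilon^{-1}\}$ for OBABO;
3. $n_0+\kappa d^{1/2}\varepsilon^{-1}$ for the exponential integrator.

*Proof.* See Section 5.4.

## 4 Discussions

The term $\tau\ell$ has a physical meaning. The chain keeps its velocity for about $1/\rho$ steps, during which each coordinate travels a distance $\lambda\asymp\ell/\rho$. The worst potentials have a Hessian that oscillates on this scale, and they produce a bias of order $\ell^2\lambda\asymp\tau\ell$ per coordinate. Expansions at a fixed smooth potential miss this order because the worst potential changes with $\gamma$.

The proof builds on several earlier ideas.

- Comparing with exact Hamiltonian flow and partial refreshment is due to [LPW24].
- Poisson correctors were used for LMC in [PeW26].
- Conditioning on the endpoint, Schatten-4 estimates, negative Sobolev estimates and oscillatory lower-bound targets appear in [CCLZ26a].
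- Gaussian noise hides centered errors to second order [PaW26]. We implement this through a martingale embedding, as in [EMZ20].
- The control argument in Lemma 9 follows the approach of [HM06].

The main additions are a two-term corrector that cancels the local error through second order for every scheme and damping (Lemma 10), and an estimate on the accumulated remainder that is uniform in the damping (Lemma 11).

Several restrictions remain. The dependence on $\kappa$ in Theorems 2 and 3 does not match. For the standard schemes, Assumption 2 excludes $\gamma\ll\sqrt\beta$. We measure the bias where the gradient is evaluated, so UBU and ABOBA are covered only at their midpoints. Schemes with several gradients per step, random step sizes or further auxiliary variables lie outside (2).

## 5 Proofs

Rescale space so that $\beta=1$ and $\alpha=1/\kappa$. Write $f=\nabla U$, $H=\nabla^2U$ and $\lambda=\ell(1-\rho\varphi)/\rho$. Since $1/2\le1-\rho\varphi\le1+K$,

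$$
\ell^2\asymp\tau\rho,\qquad\ell\asymp\rho\lambda,\qquad\tau\asymp\ell\lambda,\qquad\lambda^2\asymp\tau/\rho\le c_0 .
$$

We use these relations without comment. Put

$$
\mathcal E=\tau\ell\sqrt d\asymp\ell^3\sqrt d/\rho,\qquad\mathcal E_a=\mathcal E+|a|\sqrt d .
$$

### 5.1 Wasserstein Contraction Analysis

**Lemma 7.** Let $\bar H$ be symmetric with $\alpha I\preceq\bar H\preceq I$, and let $z'=Fz-\tau e_\theta\bar H(z^x+s)+u$. Then

$$
|z'|_*^2\le|z|_*^2-\frac{\alpha\tau}2|z^y|^2-4\tau|z^w|^2+C\Big(\tau|s|^2+\frac{|u^y|^2}{\alpha\tau}+\frac{\tau}{\rho^2}|u^w|^2\Big).
$$

*Proof.* Write $y=z^y$, $w=z^w$ and $q=y-w+s$. We have

$$
-2\langle y,\bar Hq\rangle=-\langle y,\bar Hy\rangle-\langle q,\bar Hq\rangle+\langle w-s,\bar H(w-s)\rangle
$$

and $|\bar Hq|^2\le\langle q,\bar Hq\rangle$. Apply Young's inequality with weight $\alpha\tau/2$ to $y'=y-\tau\bar Hq+u^y$:

$$
|y'|^2\le\Big(1-\frac{\alpha\tau}2\Big)|y|^2-\frac\tau2\langle q,\bar Hq\rangle+4\tau(|w|^2+|s|^2)+\frac{3|u^y|^2}{\alpha\tau}.
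$$

Since $w'=\delta w-\tau(1-\rho\theta)\bar Hq+u^w$, convexity gives

$$
|w'|^2\le\delta|w|^2+\frac2\rho\big((1+K)^2\tau^2\langle q,\bar Hq\rangle+|u^w|^2\big).
$$

Multiply by $8\tau/\rho$ and add. The coefficient of $\langle q,\bar Hq\rangle$ is negative for small $c_0$. ∎

**Proof of Theorem 1.** Couple synchronously and write $f(x)-f(x')=\bar H(x-x')$. Lemma 7 with $s=u=0$ gives the contraction, and the Banach fixed point theorem gives the stationary law. For the quadratic potential, the characteristic polynomial is $(t-1)(t-\delta)+\rho\alpha\tau(\theta t+1-\theta)$. It is positive at $t=1$, and negative at $t=1-2\alpha\tau$ for small $c_0$. ∎

**Lemma 8.** The law $\hat\pi$ is unchanged if the noise in (3) is replaced by $\sqrt{2\tau T}\,e_\varphi\xi_{n+1}$, with $\xi_n$ i.i.d. $N(0,I_d)$. Replacing $T$ by $1$ then moves $\hat\pi$ by at most $C|T-1|\sqrt{\kappa d}$ in $W_2$.

*Proof.* Eliminating $Y$ gives

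$$
X_{n+1}=X_n+\delta(X_n-X_{n-1})-\rho\tau\big(\theta f(X_n)+(1-\theta)f(X_{n-1})\big)+N_{n+1},
$$

where $N_{n+1}=\xi^X_{n+1}+\rho\xi_n^Y-\xi_n^X$. By the pathwise contraction, the stationary $X_0$ is the limit of solutions started from zero in the remote past. Hence $\hat\pi$ depends on the noise only through the law of $(N_n)$.

This Gaussian sequence is 1-dependent. Its law is determined by its spectral density at frequencies $0$ and $\pi$, which equals $2\tau T\rho^2$ and $2\tau T\rho^2(1-2\varphi)^2$. The replacement preserves both values.

Next, couple the two temperatures synchronously at stationarity, and call the difference $\Delta$. Its recursion contains a fresh centered term with $\mathbb E|\cdot|_*^2\lesssim(T-1)^2\tau d$. Lemma 7 then gives $\alpha\|\Delta^y\|^2+\|\Delta^w\|^2\lesssim(T-1)^2d$. ∎

### 5.2 Asymptotic Bias Analysis: Upper Bound

By Lemma 8, we may take $T=1$ and noise $\sqrt{2\tau}\,e_\varphi\xi$. We compare the scheme with a chain that preserves the target exactly. Two correctors remove most of the conditional mean of the local error. The remaining centered error is absorbed into the noise of the next two steps.

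#### 5.2.1 The Reference Chain

Identify $z$ with $(x,v)$ through $z^w=\lambda v$, and let $\Pi=\pi\otimes N(0,I_d)$. The gradient $\nabla_x$ is taken at fixed $v$, and $\nabla_w=\lambda^{-1}\nabla_v$. Let $L=v\cdot\nabla_x-f\cdot\nabla_v$, so that $e^{tL}$ is composition with the Hamiltonian flow.

One reference step has three parts:

1. follow the flow for time $(1-\varphi)\ell$;
2. replace $v$ by $\delta v+\sqrt{1-\delta^2}\,\xi$;
3. follow the flow for time $\varphi\ell$, which may be negative.

If $\mathcal O$ is the refreshment operator, the kernel is $P=e^{(1-\varphi)\ell L}\mathcal Oe^{\varphi\ell L}$. It preserves $\Pi$. Its adjoint $P^*$ is the reversed chain, obtained by running the flows backward and refreshing with independent Gaussians. We call these Gaussians the *backward noise*. In this subsection, $Z_n$ denotes the reference chain.

Let $f_-(t)$ and $f_+(t)$ be the values of $f$ after flowing for time $t$ from the states just before and just after the refreshment. Integrating the flow gives

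$$
Z_1=FZ_0+\sqrt{2\tau}\,e_\varphi\xi-I, \tag{5}
$$

where

$$
\begin{aligned}
I^x&=\int_{-(1-\varphi)\ell}^0(\delta\varphi\ell-t)f_-(t)\,dt+\int_0^{\varphi\ell}(\varphi\ell-t)f_+(t)\,dt,\\
I^y&=\int_{-(1-\varphi)\ell}^0(\delta\ell/\rho-t)f_-(t)\,dt+\int_0^{\varphi\ell}(\ell/\rho-t)f_+(t)\,dt .
\end{aligned}
$$

The weights in $I^y$ sum to $\tau$, and those in $I^x$ sum to $\ell^2(1/2-\rho\varphi(1-\varphi))$.

Define

$$
p_n=\min\{\rho\max(n,1),1\},\qquad\sigma_n^2=\tau np_n^2,\qquad|z|_n=|z^x|+p_n|z^w| .
$$

Let $J_*$ be the largest power of two with $\sigma_{J_*}^2\le c_1\rho$. We choose $c_1=c_1(K)$ small, and then $c_0$ much smaller. Then

$$
\sigma_{J_*}^2\ge c_1\rho/8,\qquad\tau J_*\le\max\{c_1\rho,\ \tau/\rho\}. \tag{6}
$$

We need a stability estimate. Perturb the initial state by $\dot z_0$ and the noises by $\dot\xi_i$. In step $i$, the linearization of $I$ satisfies

$$
|\dot I^x|/\rho+|\dot I^w|\lesssim\tau\big(|\dot z_{i-1}|_1+\rho\sqrt\tau\,|\dot\xi_i|\big).
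$$

Also $|F^jz|_n\le2|z|_n$ for $j\le n$. Put $R=|\dot z_0|_n+\sqrt\tau\,p_n\sum_{i\le n}|\dot\xi_i|$. For $n\le4J_*$, Gronwall's inequality gives

$$
\max_{i\le n}|\dot z_i|_n\lesssim R,\qquad|\dot z_n-\dot z_n^{\rm free}|_n\lesssim\tau np_nR, \tag{7}
$$

where $\dot z^{\rm free}$ is computed with $f=0$. The same argument applies to the reversed chain.

The Hessian has no assumed modulus of continuity, so we add a little smoothing for use in Lemma 11. Let $S$ be the overdamped Langevin semigroup of $U(x)+|v|^2/2$ at time $\ell^{10}$, and set $\tilde P=PS$. The Jacobian of the added flow is block diagonal and within $O(\ell^{10})$ of the identity. Hence (7) also holds for $\tilde P$.

**Lemma 9.** For $12\le n\le2J_*$ and $\psi\in L^2(\Pi)$,

$$
\sigma_n^2\|\nabla_x\tilde P^n\psi\|^2+\tau n\|\nabla_w\tilde P^n\psi\|^2\lesssim\|\psi\|^2-\|\tilde P^n\psi\|^2 .
$$

*Proof.* We first steer a perturbation $\dot z$ to zero under the free dynamics in an even number $m$ of steps. Take $\dot\xi_i$ constant on each half of the window. Let $k_1,k_2$ be the sums of $\sqrt{2\tau}\,\dot\xi_i$ over the two halves. The required conditions are

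$$
k_1+k_2=-\dot z^y,\qquad\delta^{m/2}k_1+k_2=-b\,\dot z^w,\qquad b=\frac{\delta^m}{(1-\rho\varphi)\frac2m\sum_{0\le j<m/2}\delta^j}.
$$

Subtracting gives $(1-\delta^{m/2})k_1=-\dot z^x-(1-b)\dot z^w$. Since $|1-b|\lesssim p_m\asymp1-\delta^{m/2}$, we get $|k_1|+|k_2|\lesssim|\dot z|_m/p_m$. Therefore $\sum|\dot\xi_i|^2\lesssim|\dot z|_m^2/\sigma_m^2$. By (7), under the true dynamics this control multiplies $|\dot z|_m$ by at most $C\tau mp_m\le1/6$.

Let $m$ be the largest power of two with $2m+6\le n$. Use successive windows of lengths $m,m/2,\dots,2$, followed by three more of length $2$. Place any unused steps at the start.

The resulting control is predictable. Since $\sigma_{m/2}\ge\sigma_m/\sqrt8$, its total cost is $\sum|\dot\xi_i|^2\lesssim|\dot z_0|_n^2/\sigma_n^2$. Each of the last three windows gains a factor $C\ell^2$. So just before the final application of $S$, at the state $Z^\circ$, the perturbation $\dot z^\circ$ has length $O(\ell^5|\dot z_0|_n)$ in the coordinates $(x,v)$.

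For smooth compactly supported $\psi$, Gaussian integration by parts gives

$$
\langle\nabla\tilde P^n\psi(z),\dot z_0\rangle=\mathbb E\langle\nabla S\psi(Z^\circ),\dot z^\circ\rangle-\mathbb E\Big[\psi(Z_n)\sum_i\langle\dot\xi_i,\xi_i\rangle\Big].
$$

Because $\Pi$ is log-concave, $2\ell^{10}|\nabla S\psi|^2\le S\psi^2-(S\psi)^2$ [BGL14, Theorem 4.7.2]. Both terms are thus at most $C|\dot z_0|_n\sigma_n^{-1}\operatorname{Var}_z(\psi(Z_n))^{1/2}$. Optimize over $\dot z_0$, square, integrate against $\Pi$, and extend by density. ∎

Summing over components extends the lemma to tensor-valued functions.

#### 5.2.2 The Local Corrector

Define $\chi_0:\mathbb R^{2d}\to\mathbb R^{2d}$ by

$$
\chi_0^x=af,\qquad\chi_0^y=\tau\big(b_0e^{-\varphi\ell L}f+b_1e^{(1-\varphi)\ell L}f\big),
$$

with scalars $b_0,b_1$ chosen below. For a stationary reference step, define the defect

$$
\eta=I-\tau e_\theta f(X_0)+F\chi_0(Z_0)-\chi_0(Z_1).
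$$

Its second component is

$$
\eta^y=I^y-\tau f_-(-(1-\varphi)\ell)+\tau b_0\big[f_-(-\ell)-f_+(0)\big]+\tau b_1\big[f_-(0)-f_+(\ell)\big].
$$

We choose $b_0,b_1$ so that this expression vanishes under every substitution

$$
f_+(t)=q_0+q_1t+q_2t^2,\qquad f_-(t)=q_0+\delta q_1t+q_2t^2. \tag{8}
$$

The coefficient of $q_0$ is already zero. The last two terms of $\eta^y$ contribute $-\tau\ell(\delta b_0+b_1)q_1+\tau\ell^2(b_0-b_1)q_2$. The other terms contribute $O(\tau\ell)q_1+O(\tau\ell^2)q_2$. There is therefore a unique choice, and $|b_0|+|b_1|\lesssim1$.

To find $b_0+b_1$, take $(q_0,q_1,q_2)=(0,\ell/\rho,-1/2)$. The weights in $I^y$ are then the derivatives $f'_\pm$, so the first two terms of $\eta^y$ sum to $\tau^2/2$. Both brackets equal $-\tau$. Hence $b_0+b_1=1/2$.

The weights in $\eta^x$ consequently sum to

$$
\ell^2\big(1/2-\rho\varphi(1-\varphi)\big)-\rho\theta\tau+\rho\tau/2-\rho a,
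$$

which is zero by (4). Any two values of $f$ appearing in $\eta$ differ by $O(\ell\sqrt d)$ in $L^2$. Thus

$$
\|\eta^x\|\lesssim(\rho\tau+|a|)\ell\sqrt d\lesssim\rho\mathcal E_a,\qquad\|\eta^y\|\lesssim\mathcal E,\qquad\|\chi_0^y-\tau f/2\|\lesssim\mathcal E. \tag{9}
$$

Let $r(z)=\tau^{-1}\mathbb E[\eta^y\mid Z_1=z]$, so that $\|r\|\lesssim\ell\sqrt d$. Call $g\in H^1(\Pi;\mathbb R^d)$ *$N$-regular* if $\nabla_xg=G_1+G_2$ with

$$
\|G_1\|\le\ell N,\qquad\|\nabla_wg\|+\|G_2\|+\|\nabla_xG_2\|+\|\nabla_wG_2\|\le N .
$$

**Lemma 10.** If $g$ is $N$-regular, then $|\langle r,g\rangle|\lesssim\ell^3\sqrt d\,N$.

*Proof.* For $|t|\lesssim\ell$, the Jacobian of the flow in the coordinates $(x,w)$ is bounded, and

$$
\|\nabla_xe^{tL}g-e^{tL}\nabla_xg\|\lesssim\ell^2\|\nabla_xg\|+\lambda\ell\|\nabla_wg\|\lesssim\ell N. \tag{10}
$$

So $e^{tL}g$ is $CN$-regular. The function $\mathcal Og$ is $N$-regular as well.

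Let $\Theta_k$ be the projection onto Hermite polynomials of degree $k$ in $v$. Integration by parts and $H\preceq I$ give $\|\nabla_x^*G\|\le\|\nabla_xG\|+\|G\|$. Since $L=\nabla_v^*\nabla_x-\nabla_x^*\nabla_v$, we obtain

$$
\|\Theta_kLu\|\lesssim\|\nabla_xu\|+\|\nabla_vu\|,\qquad k\in\{0,2\}. \tag{11}
$$

Here we used that $\Theta_k\nabla_v^*$ and $\Theta_k\nabla_v$ have norms $\sqrt k$ and $\sqrt{k+1}$.

Set $Q(g)=-\langle Lf,Lg\rangle$, where $Lf=Hv$. Use Gaussian integration by parts together with $\nabla_vL=L\nabla_v+\nabla_x$ and $\Theta_0L=-\nabla_x^*\Theta_0\nabla_v$. This gives

$$
Q(g)=-\langle H,\nabla_xg\rangle+\langle H,\nabla_x^*\mathsf B(g)\rangle,\qquad\mathsf B(g)_{ijk}=\mathbb E_v[(v_jv_k-\mathbf 1_{j=k})g_i].
$$

The identity extends from smooth $g$ to $H^1(\Pi)$ by density. We have $\|H\|\le\sqrt d$ and $\|\mathsf B(g)\|=\sqrt2\|\Theta_2g\|$. So the first term is at most $\sqrt d\,\|\Theta_0\nabla_xg\|$, and the second is at most $\sqrt{2d}\,(\|\Theta_2\nabla_xg\|+\|\Theta_2g\|)$.

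Apply these bounds to $e^{tL}g-g$. Use (10), bound the contribution of $G_1$ by $2\|G_1\|$, and integrate (11) along the flow for $G_2$ and $g$. The result is

$$
|Q(e^{tL}g)-Q(g)|\lesssim\ell N\sqrt d .
$$

Refreshment preserves the first term of $Q$ and multiplies the second by $\delta^2$. Since $\|\Theta_2u\|\le\lambda\|\nabla_wu\|$,

$$
|Q(\mathcal Og)-Q(g)|\lesssim\rho(\ell+\lambda)N\sqrt d\lesssim\ell N\sqrt d .
$$

Now put $\tilde g=e^{\varphi\ell L}g$ and $\Xi_\pm(t)=\mathbb E\langle f_\pm(t),g(Z_1)\rangle$. Then

$$
\Xi_+(t)=\langle e^{tL}f,\tilde g\rangle,\qquad\Xi_-(t)=\langle e^{tL}f,\mathcal O\tilde g\rangle .
$$

The identities $\mathcal Of=f$ and $\mathcal OLf=\delta Lf$ give $\Xi_-(0)=\Xi_+(0)$ and $\Xi_-'(0)=\delta\Xi_+'(0)$. The second derivatives are $Q(e^{-tL}\tilde g)$ and $Q(e^{-tL}\mathcal O\tilde g)$, and both equal $Q(\tilde g)+O(\ell N\sqrt d)$. Hence $\Xi_\pm$ have the form (8) up to an error $O(\ell^3N\sqrt d)$. The weights defining $\eta^y/\tau$ annihilate (8) and have bounded total variation, which proves the claim. ∎

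#### 5.2.3 Accumulation of the Remainder

For a finitely supported sequence $\omega$, let $\operatorname{TV}(\omega)=\sum_{j\in\mathbb Z}|\omega_{j+1}-\omega_j|$.

**Lemma 11.** If $\omega$ is supported in $[J,2J_*]$ with $J\ge0$, then

$$
\Big\|\tau\sum_j\omega_jP^{*j}r\Big\|\lesssim\operatorname{TV}(\omega)\,\frac{\ell^3\sqrt d}{p_J^2}.
$$

*Proof.* Assume $\operatorname{TV}(\omega)=1$. If $J<24$, the terms with $j<24$ contribute $O(\tau\|r\|)=O(\ell^3\sqrt d/\rho)$, which is within the bound. So assume $J\ge24$.

By (7), $P^{*j}r$ is $O(1)$-Lipschitz in $(x,v)$. The kernel $S$ moves a stationary point by $O(\ell^5\sqrt d)$ in $L^2$. Telescoping gives $\|(\tilde P^{*j}-P^{*j})r\|\lesssim j\ell^5\sqrt d$. Since $\tau J_*^2\lesssim\ell^{-2}$, we may replace $P$ by $\tilde P$.

Set

$$
n=\min\{\lfloor J/2\rfloor,\lceil12/\rho\rceil\},\qquad N=\frac n{\sigma_n^2}\asymp\frac1{\tau p_J^2}.
$$

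By duality and Lemma 10, it suffices to show that $g=\sum_j\omega_j\tilde P^j\psi$ is $CN$-regular whenever $\|\psi\|=1$.

Write $g=\tilde P^ng'$, where $g'=\sum_{j\ge n}\omega_{j+n}\tilde P^j\psi$. Summing Lemma 9 over $j$ gives, for both $u=g$ and $u=g'$,

$$
\|\nabla_xu\|\lesssim n/\sigma_n+\sqrt{J_*/\tau}\lesssim N,\qquad\|\nabla_wu\|\lesssim\sqrt{J_*/\tau}\lesssim N .
$$

Let $G'=\nabla_xg'$, $G_2=\tilde P^nG'$ and $G_1=\nabla_xg-G_2$. The second part of (7) gives

$$
\|G_1\|\lesssim\tau n\big(p_n\|\nabla_xg'\|+\|\nabla_wg'\|\big)\lesssim n\sqrt{\tau J_*}.
$$

We have $\sigma_n^2\lesssim\min\{\rho,\lambda^2\}$, and (6) gives $\tau J_*\lesssim\max\{\rho,\lambda^2\}$. Therefore $\sigma_n^2\sqrt{\tau J_*}\lesssim\rho\lambda\asymp\ell$. This shows that $\|G_1\|\lesssim\min\{\ell N,n\}$.

It remains to bound $D=\|\nabla_xG_2\|+\|\nabla_wG_2\|$. The coefficients of $g'-g$ are supported on $j\ge n$ and have absolute sum at most $n$. Hence $\|g'-g\|\le n$ and $\|\nabla_x(g'-g)\|\lesssim n/\sigma_n$.

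Since $G'-G_2=\nabla_x(g'-g)+G_1$, Lemma 9 yields

$$
\begin{aligned}
\sigma_n^2D^2&\lesssim\|G'\|^2-\|G_2\|^2\\
&=\|G'-G_2\|^2+2\langle g'-g,\nabla_x^*G_2\rangle+2\langle G_1,G_2\rangle\\
&\lesssim n^2/\sigma_n^2+n(D+N).
\end{aligned}
$$

Thus $D^2\lesssim N^2+ND$, and $D\lesssim N$. ∎

#### 5.2.4 The Corrected Reference Chain

For dyadic $J\ge1$, let $\omega_j^J=\min\{1,(2-j/J)_+\}$ for $j\ge0$, and put $\omega^{1/2}=0$. Define

$$
\chi_J=\tau\sum_{j\ge0}(\omega_j^J-\omega_j^{J/2})F^je_0P^{*j}r,\qquad\chi_*=\sum_{J=1,2,4,\dots,J_*}\chi_J,\qquad\chi=\chi_0+\chi_* .
$$

Note that $F^je_0u=((1-\delta^j)u,u)$. Let $\eta_i$ be the defect of step $i$, and set

$$
\begin{aligned}
M_i&=e_0\big(\eta_i^y-\tau r(Z_i)\big)+F\big(\chi_*(Z_{i-1})-P^*\chi_*(Z_i)\big),\\
u_i&=(\eta_i^x,0)+\frac\tau{J_*}\sum_{J_*<j\le2J_*}F^je_0P^{*j}r(Z_i).
\end{aligned}
$$

By (5) and telescoping, the corrected state $\bar Z_i=Z_i+\chi(Z_i)$ satisfies

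$$
F\bar Z_{i-1}+\sqrt{2\tau}\,e_\varphi\xi_i-\tau e_\theta f(X_{i-1})=\bar Z_i+M_i+u_i. \tag{12}
$$

Let $M=FM_1+M_2$. Given $Z_2$, it is a centered Lipschitz function of the two backward noises.

Define a linear map $\Lambda z=(k_1,k_2)$ by

$$
\sqrt{2\tau}\,(Fe_\varphi k_1+e_\varphi k_2)=F^2z .
$$

It converts a displacement of the state into shifts of the next two noises. After the first row is divided by $\rho$, the matrix $(Fe_\varphi,e_\varphi)$ has determinant $1-\rho\varphi\ge1/2$. Hence

$$
|\Lambda z|\lesssim(|z^x|/\rho+|z^y|)/\sqrt\tau. \tag{13}
$$

Represent the two backward noises as the value at time $1$ of a Brownian motion $\bar B$ in $\mathbb R^{2d}$, independent of $Z_2$. The Clark–Ocone formula gives $M=\int_0^1\Gamma_s\,d\bar B_s$ with $\|\Gamma_s\|_{\rm op}\le\operatorname{Lip}(M)$. Define the norm

$$
[M]=\Big(\mathbb E\int_0^1\operatorname{tr}\big((\Gamma_s\Gamma_s^\top)^2\big)\,ds\Big)^{1/4},
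$$

and likewise for other such functionals. It satisfies $[M]^2\le\operatorname{Lip}(M)\|M\|$.

**Lemma 12.** The following bounds hold.

1. $\|\chi_*^x\|+\|M_i^x\|\lesssim\mathcal E$, and $\|\chi_*^y\|+\|M_i^y\|\lesssim\mathcal E+\lambda^2\|r\|\lesssim\mathcal E/\rho$.
2. $\|u_i^y\|\lesssim\tau\mathcal E$, and $\|u_i^w\|\lesssim\rho\mathcal E_a$.
3. $\operatorname{Lip}(\Lambda M)\le1$, and $[M]^2[\Lambda M]^2\lesssim\tau\mathcal E^2$.

*Proof.* The weights of $\chi_J^y$ have total variation $O(1)$, and those of $\chi_J^x$ have total variation $O(p_J)$. Taking first differences gains a factor $1/J$ in both cases. Lemma 11 gives

$$
\|\chi_J^y\|+J\|(1-P^*)\chi_J^y\|\lesssim\ell^3\sqrt d/p_J^2, \tag{14}
$$

and the same bound multiplied by $p_J$ for $\chi_J^x$.

*Part 1.* The blocks $J\le1/\rho$ contribute $O(\ell^3\sqrt d/\rho)$ to $\chi_*^x$. By the triangle inequality, they contribute $O(\tau\|r\|/\rho)$ to $\chi_*^y$. The combined weights of all remaining blocks have bounded total variation and are supported on $j\ge1/(2\rho)$. One application of Lemma 11 bounds their contribution by $O(\ell^3\sqrt d)$. The bounds on $M_i$ follow from these and (9).

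*Part 2.* By Lemma 11 and (6), the second term of $u_i$ has norm $O(\tau\ell^3\sqrt d/\sigma_{J_*}^2)=O(\tau\mathcal E)$. The first term is bounded in (9).

*Part 3.* Write $M=\sum_JM^{(J)}$ according to the blocks, placing the terms with $\eta_i^y-\tau r$ in $M^{(1)}$.

By (7) for the reversed chain, each $P^{*j}r$ with $j\le2J$, evaluated at $Z_0$ or $Z_1$, is $O(\sqrt\tau\,p_J)$-Lipschitz in the backward noises. Also, for any $u\in L^2(\Pi)$,

$$
\|u(Z_0)-P^*u(Z_1)\|^2=\|u\|^2-\|P^*u\|^2\le2\|u\|\,\|(1-P^*)u\| .
$$

Together with (14), this gives

$$
\operatorname{Lip}(M^{(J),y})\lesssim\tau^{3/2}Jp_J,\qquad\|M^{(J),y}\|\lesssim\frac{\ell^3\sqrt d}{\sqrt J\,p_J^2}.
$$

The $x$-component obeys both bounds with an extra factor $p_J$. The terms with $\eta_i^y$ obey the bounds for $J=1$, by (9) and because positions within a step are $O(\rho\sqrt\tau)$-Lipschitz in the noise.

Using (13), we obtain

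$$
\operatorname{Lip}(\Lambda M^{(J)})\lesssim\frac{\sigma_J^2}\rho,\qquad[\Lambda M^{(J)}]^2\lesssim\frac{\ell^3\sqrt d\,\sigma_J}{\rho^2},\qquad[M^{(J)}]^2\lesssim\tau^{3/2}\ell^3\sqrt d\,\frac{\sqrt J}{p_J}.
$$

The first two bounds grow geometrically in $J$. Thus $\operatorname{Lip}(\Lambda M)\le Cc_1\le1$, where $C$ does not depend on $c_1$, and $[\Lambda M]^2\lesssim\ell^3\sqrt d\,\rho^{-3/2}$.

The factor $\sqrt J/p_J$ decreases geometrically from $1/\rho$ while $J\le1/\rho$. After that it increases geometrically, to at most $C/\lambda$. Consequently,

$$
[M]^2[\Lambda M]^2\lesssim(\tau/\rho)^{3/2}\ell^6d\Big(\frac1\rho+\frac1\lambda\Big)\asymp\tau\mathcal E^2(\lambda+\rho)\lesssim\tau\mathcal E^2.\qquad∎
$$

#### 5.2.5 Proof of Theorem 2

**Proposition 13.** Let $\hat Z$ have the stationary law of the scheme, and put $\mathcal R=\sqrt\kappa\,\mathcal E_a+\kappa\mathcal E$. There is a coupling with $Z\sim\Pi$ such that

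$$
\|\hat X-X\|\lesssim\mathcal R,\qquad\|\hat Y-Y-\tau f(X)/2\|\lesssim\mathcal R+\lambda^2\|r\| .
$$

*Proof.* Let $M$ be the variable above, built from the two stationary reference steps ending at $Z_0$. Couple $\hat Z_0$ with $\bar Z_0+M$ optimally for $W_*$, and call the distance $\mathcal W$. By gluing, we may define $Z_0$ and $\bar B$ on the same space.

*Step 1: absorbing $M$.* Let $B'$ be a Brownian motion independent of all these variables. Put $A_s=\Lambda\Gamma_s$ and $C_s=(1-A_sA_s^\top)^{1/2}$, which is well defined by Lemma 12. Define

$$
\hat\xi=B_1',\qquad\xi=\int_0^1A_s\,d\bar B_s+\int_0^1C_s\,dB'_s .
$$

The vector $\hat\xi$ is standard Gaussian and independent of $\hat Z_0$. By Lévy's characterization, $\xi$ is standard Gaussian and independent of $Z_0$.

Since $C_s-1=-A_sA_s^\top(1+C_s)^{-1}$, we have

$$
\xi-\hat\xi=\Lambda(M+M'),\qquad M'=-\int_0^1\Gamma_sA_s^\top(1+C_s)^{-1}\,dB_s' .
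$$

The variable $M'$ is centered given $(\hat Z_0,Z_0,\bar B)$. Its $x$- and $y$-components are no larger in $L^2$ than those of $M$. Hölder's inequality for Schatten norms gives $\|M'\|^2\le[M]^2[\Lambda M]^2$.

Set $R_0=M+M'$ and $\Delta_0=\hat Z_0-\bar Z_0-R_0$. Orthogonality and Lemma 12 give

$$
\mathbb E|\Delta_0|_*^2\le\mathcal W^2+C\tau\mathcal E^2. \tag{15}
$$

*Step 2: running both chains.* Run the scheme for two steps with noise $\hat\xi=(\hat\xi_1,\hat\xi_2)$, and the reference chain with noise $\xi=(\xi_1,\xi_2)$. For $i=1,2$, define

$$
R_i=FR_{i-1}-\sqrt{2\tau}\,e_\varphi(\xi_i-\hat\xi_i)+M_i,\qquad\Delta_i=\hat Z_i-\bar Z_i-R_i .
$$

The definition of $\Lambda$ gives $R_2=FM_1+M_2$. Since $(Z_0,Z_1,Z_2)$ is a stationary reference segment, $\bar Z_2+R_2$ has the law of $\bar Z_0+M$. The scheme is also stationary, so

$$
\mathcal W^2\le\mathbb E|\Delta_2|_*^2. \tag{16}
$$

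Subtracting (12) from the update of the scheme gives

$$
\Delta_{i+1}=F\Delta_i-\tau e_\theta\bar H_i(\Delta_i^x+s_i)+u_{i+1},\qquad s_i=\chi^x(Z_i)+R_i^x,
$$

with $\alpha I\preceq\bar H_i\preceq I$. Lemma 12 and (13) show that $\|R_i^x\|+\rho\|R_i^y\|\lesssim\mathcal E$. Also $\|f\|^2=\mathbb E_\pi\operatorname{tr}H\le d$. Hence $\|s_i\|\lesssim\mathcal E_a$.

*Step 3: closing the estimate.* Apply Lemma 7 to both steps, and use (15), (16) and part 2 of Lemma 12. The term $\mathcal W^2$ cancels, leaving

$$
\alpha\|\Delta_0^y\|^2+\|\Delta_0^w\|^2\lesssim\mathcal E_a^2+\kappa\mathcal E^2 .
$$

Thus $\|\Delta_0\|\lesssim\mathcal R$. Both claims now follow from $\hat Z_0-Z_0=\Delta_0+\chi(Z_0)+R_0$, together with (9) and part 1 of Lemma 12. ∎

Add the temperature error from Lemma 8 and undo the rescaling. This proves Theorem 2. ∎

### 5.3 Asymptotic Bias Analysis: Lower Bound

It suffices to use potentials in $\mathcal U(\alpha,2\alpha)$, and we rescale this class to $\mathcal U(1/2,1)$. For a sum of identical one-dimensional potentials, both $\pi$ and $\hat\pi$ are products, and $W_2^2$ is additive. We may therefore take $d=1$.

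#### 5.3.1 Gaussian Targets

For $U=mx^2/2$, the recursion in Lemma 8 is an ARMA(2,1) process. Its stationary variance satisfies

$$
m\operatorname{Var}X=\frac{T}{1-(1-\theta)\tau m}\left(1+\frac{m\ell^2(\varphi-1/2)^2}{1+(1-2\theta)m\ell^2/4}\right)=T\big(1+am+O(\tau^2)\big).
$$

Taking $m=1/2$ and $m=1$ gives

$$
\mathcal B_{\rm G}\ge c\big(|T-1|+|a|\big)-C\tau^2. \tag{17}
$$

#### 5.3.2 An Oscillatory Target

**Lemma 14.** Suppose $T=1$ and $|a|\le\tau\ell$. Put $k^2=\rho/\tau$ and

$$
U(x)=\frac38x^2-\frac{\cos kx}{4k^2}.
$$

Then $U\in\mathcal U(1/2,1)$ and $W_2(\hat\pi,\pi)\gtrsim\tau\ell$.

*Proof.* Note that $k\asymp1/\lambda$ is large when $c_0$ is small. Use the noise of Lemma 8.

*Step 1: locating the stationary law.* By (8) and Taylor's formula for $\Xi_\pm$, we have $\|r\|\lesssim\ell^2\|L^2f\|\lesssim\ell^2k$. Hence $\lambda^2\|r\|\lesssim\tau\ell$.

Let $Z'$ have position $X\sim\pi$ and $w$-component $\lambda V+\tau f(X)/2$, where $V$ is an independent standard Gaussian. Proposition 13 gives a coupling with $\|\hat Z-Z'\|\lesssim\tau\ell$.

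*Step 2: an identity at stationarity.* Let $\mathcal K_0$ be the kernel with $f=0$. Under $\mathcal K_0^j$, the position is Gaussian with mean $x+(1-\delta^j)w$ and some variance $s_j$. Define $D_j$ by $2D_j=s_j+\lambda^2(1-\delta^j)^2$. Summing geometric series gives

$$
D_j=\tau j-\Big(\frac{\tau(1+\delta)}{2\rho}-\ell^2(\varphi-1/2)^2\Big)(1-\delta^j).
$$

In particular, $e^{-k^2D_j}\le e^{-k^2s_j/2}\lesssim e^{-\rho j}$.

The force in the first step shifts the position at time $j$ by $-g_jf(x)$, where

$$
g_j=\tau(1-\delta^j)-\tau\rho(1-\theta)\delta^{j-1}.
$$

The bounded function $\mathcal G=\sum_{j\ge0}\mathcal K_0^je^{ikx}$ solves $(1-\mathcal K_0)\mathcal G=e^{ikx}$. Stationarity therefore gives $\mathbb Ee^{ik\hat X}=\mathbb E\Phi(\hat Z)$, with

$$
\Phi=(\mathcal K-\mathcal K_0)\mathcal G=\sum_{j\ge1}e^{-k^2s_j/2}e^{ik(x+(1-\delta^j)w)}\big(e^{-ikg_jf(x)}-1\big).
$$

Since $|g_j|\lesssim\tau$, we have $|\nabla\Phi|\lesssim(k^2\tau|f|+k\tau)/\rho\lesssim1+|x|$. By Step 1,

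$$
\mathbb Ee^{ik\hat X}=\mathbb E\Phi(Z')+O(\tau\ell).
$$

*Step 3: expansion.* Let $\Psi(t)=\mathbb E_\pi e^{ik(X-tf(X))}$ and $n_j=\tau(1-\delta^j)/2$. Averaging over $V$ gives

$$
\mathbb E\Phi(Z')=\sum_{j\ge1}e^{-k^2D_j}\big(\Psi(g_j-n_j)-\Psi(-n_j)\big).
$$

Integration by parts gives $\Psi'(0)=k^2\Psi(0)$ and $|\Psi''(0)|\lesssim k$. Also $|\Psi'''|\lesssim k^3$ everywhere.

The second-order terms contain $(g_j-n_j)^2-n_j^2=g_j(g_j-2n_j)$, whose absolute values sum to $O(\tau^2)$. They contribute $O(k\tau^2)$, and the third-order terms contribute $O(k^3\tau^3/\rho)$. Both are $O(\tau\ell)$. Hence

$$
\mathbb Ee^{ik\hat X}=\Psi(0)\sum_{j\ge1}k^2g_je^{-k^2D_j}+O(\tau\ell). \tag{18}
$$

*Step 4: the sum falls short of one.* By (4), $(1-\theta)\tau\le a\le\tau/2$. Thus $g_j\ge0$ for all $j$, and $g_j\ge\tau/4$ for $j\ge1/\rho$.

Put $t_j=g_1+\dots+g_j$ and $\bar t_j=(t_{j-1}+t_j)/2$. Direct substitution gives

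$$
D_j-\bar t_j=a(1-\delta^j)-\tfrac12\rho\delta^{j-1}(1-\theta)\tau\ge-2|a| .
$$

With $x_j=k^2g_j/2$, it follows that

$$
\sum_jk^2g_je^{-k^2D_j}\le e^{2k^2|a|}\sum_j\big(e^{-k^2t_{j-1}}-e^{-k^2t_j}\big)\frac{x_j}{\sinh x_j}.
$$

The differences in parentheses sum to one. Those with $j\ge1/\rho$ have total at least $c$, and for these indices $x_j\ge\rho/8$. Since $k^2|a|\le\rho\ell\lesssim\lambda\rho^2$, the right side is at most $1-c\rho^2$ for small $c_0$.

Finally, expanding the density of $\pi$ gives $\Psi(0)=1/(8k^2)+O(k^{-4})$. By (18),

$$
|\mathbb Ee^{ik\hat X}-\mathbb E_\pi e^{ikX}|\ge c\rho^2/k^2-C\tau\ell\gtrsim\tau\rho,
$$

because $\ell\lesssim\lambda\rho$. The test function is $k$-Lipschitz, so $W_2(\hat\pi,\pi)\gtrsim\tau\rho/k\asymp\tau\ell$. ∎

**Proof of Theorem 3.** Fix a small $c'>0$. If $|T-1|+|a|\le c'\tau\ell$, Lemmas 8 and 14 give bias at least $(c-Cc')\tau\ell$, which suffices. Otherwise, (17) suffices once $c_0$ is small, since $\tau^2\lesssim\lambda\tau\ell$. ∎

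### 5.4 Complexity Analysis (Proof of Corollary 6)

Let $x_*$ minimize $U$, and put $z_*=(x_*,x_*)$. The noise in (3) has $\mathbb E|\cdot|_*^2\lesssim\tau d$. Applying Lemma 7 to $\hat Z-z_*$ at stationarity gives $\mathbb E|\hat Z-z_*|_*^2\lesssim d/\alpha$. Since $|z^x|^2\lesssim|z|_*^2/\tau$, Theorem 1 yields

$$
\sqrt\alpha\,W_2(\operatorname{Law}X_n,\hat\pi)\lesssim\sqrt{d/\tau}\;e^{-\alpha\tau n/4}.
$$

For all three schemes, $\ell\le\min\{\gamma\tau,\sqrt{2\tau}\}$. The last term in Theorem 2 is therefore a small multiple of $\varepsilon$ once $\kappa/\tau\ge Cn_0$.

It remains to ensure $|a|\sqrt d\le c\varepsilon$. We have $a=0$ for BAOAB, $a\le\min\{\gamma^2\tau^2,2\tau\}/4$ for OBABO, and $a=\tau/2$ for the exponential integrator. These give the additional terms in the statement.

Choose $h$ so that $\kappa/\tau$ is a large constant times the stated count. Assumption 2 then holds, and $C(\kappa/\tau)\log(2\kappa d/\varepsilon)$ steps suffice. ∎

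## References

- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [CCBJ18] X. Cheng, N. Chatterji, P. Bartlett, M. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. *COLT*, 2018.
- [CCLZ26a] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
- [CCLZ26b] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
- [DEMS21] A. Durmus, A. Enfroy, É. Moulines, G. Stoltz. Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542.
- [DR20] A. Dalalyan, L. Riou-Durand. On sampling from a log-concave density using kinetic Langevin diffusions. *Bernoulli*, 2020.
- [EMZ20] R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.
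- [GJ20] N. Grønbech-Jensen. Complete set of stochastic Verlet-type thermostats for correct Langevin simulations. *Mol. Phys.*, 2020.
- [HM06] M. Hairer, J. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.*, 2006.
- [KGPD25] K. Kim, S. Gruffaz, J. W. Park, A. O. Durmus. Analysis of kinetic Langevin Monte Carlo under the stochastic exponential Euler discretization from underdamped all the way to overdamped. arXiv:2510.03949.
- [LM13] B. Leimkuhler, C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*, 2013.
- [LMS16] B. Leimkuhler, C. Matthews, G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.*, 2016.
- [LPW24] B. Leimkuhler, D. Paulin, P. A. Whalley. Contraction and convergence rates for discretized kinetic Langevin dynamics. *SIAM J. Numer. Anal.*, 2024.
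- [Mon21] P. Monmarché. High-dimensional MCMC with a standard splitting scheme for the underdamped Langevin diffusion. *Electron. J. Stat.*, 2021.
- [Ope26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
- [PaW26] D. Paulin, P. A. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.
- [PeW26] F. Pedrotti, P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
- [SZ21] J. M. Sanz-Serna, K. Zygalakis. Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations. *J. Mach. Learn. Res.*, 2021.
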